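# On consistency in logarithmic density of Gibbs-type priors at discrete distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we find sharp bounds on how often the posterior of a Gibbs-type prior can be wrong when the data come from a discrete distribution. Such a prior is the law of a random probability measure

$$\tilde p=\sum_{i\ge1}\tilde p_i\,\delta_{\xi_i}$$

on a Polish space $\mathbb X$. The locations $\xi_i$ are i.i.d. from a nonatomic prior guess $P^*$ and independent of the weights, whose law is fixed by a type $\sigma<1$ and a mixing measure $\pi$. The posterior is computed in the model $X_i\mid\tilde p\overset{iid}{\sim}\tilde p$. As in Diaconis and Freedman (1986), it is then examined for data that are i.i.d. from a fixed $P_0$. Throughout, $P_0$ is discrete, with masses $p_1,p_2,\dots$

De Blasi, Lijoi and Prünster (2012, 2013) related consistency to $\alpha_n$, the predictive probability that $X_{n+1}$ is a new species. They assume that

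$$\text{(A)}\qquad \alpha_n\to\alpha\quad\text{almost surely, for a constant }\alpha,$$

and show that consistency then amounts to $\alpha=0$. For $\sigma<0$, where $\pi$ is the prior on the number of species, they obtain $\alpha=0$ at every discrete $P_0$ provided that

$$\text{(B)}\qquad \pi(x+1)\le\pi(x)\quad\text{for all large }x.$$

Their conclusion is that consistency at discrete distributions holds "essentially always". For $\sigma\in[0,1)$ it is known for particular families. These include the two-parameter Poisson–Dirichlet process (James, 2008; Jang et al., 2010; Franssen and van der Vaart, 2022) and the normalized generalized gamma process (Zhang and Hu, 2022).

Arbitrary mixing is more delicate. Freedman and Diaconis (1983) showed that mixtures of Dirichlet priors on the integers are consistent when the total masses are bounded, and can be inconsistent otherwise. Linero (2026) treats unbounded masses with continuous data. A weaker general guarantee is available when $P_0$ is in the Kullback–Leibler support of the prior: the predictive distributions are then consistent in Cesàro mean (Barron, 1999). This does not apply here, because $\tilde p$ is almost surely singular to $P_0$, and we shall see that its conclusion can fail.

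We ask what remains true when both (A) and (B) are dropped. The main result of Section 3 is that, for $\sigma\in[0,1)$, every mixing measure, every discrete $P_0$ and every $\eta>0$, almost surely

$$(1)\qquad \sum_{n\le N}\frac{\alpha_n}{n}\le\big(\max\{\sigma,1-\sigma\}+\eta\big)H_N+O(1),\qquad H_N=\sum_jp_j\log\min\{N,1/p_j\}.$$

The truncated entropy $H_N$ is always $o(\log N)$. It follows that every Gibbs-type prior of nonnegative type is consistent at every discrete $P_0$ along a set of sample sizes of logarithmic density one. The constant $\max\{\sigma,1-\sigma\}$ is optimal for each $\sigma$, and logarithmic density cannot be replaced by natural density.

For $\sigma<0$ the answer is different. The largest possible lower logarithmic density of failures equals the exponent of convergence of $(p_j)$. In particular, if $P_0$ has infinite entropy, the posterior can converge to the prior guess along a set of logarithmic density one. Section 4 gives three examples that attain the bounds, and the remaining proofs are in the Appendix.

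Some notation is needed. The lower and upper logarithmic densities of $S\subset\mathbb N$ are the lower and upper limits of $(\log N)^{-1}\sum_{n\in S,\,n\le N}n^{-1}$. The natural densities are those of $N^{-1}\#\{n\in S:n\le N\}$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and "a.s." refers to $P_0^\infty$. In almost sure statements, $O(1)$ may depend on the sample path and on all fixed parameters. Convergence of the posterior means weak convergence, with the weak topology on probability measures on $\mathbb X$.

## 2. Gibbs-type priors

Put $\tau=1-\sigma$ and $(z)_j=z(z+1)\cdots(z+j-1)$. Under a Gibbs-type prior, a given partition of $n$ observations into $k$ species with frequencies $n_1,\dots,n_k$ has probability $V_{n,k}\prod_i(\tau)_{n_i-1}$, where

$$V_{1,1}=1,\qquad V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}.$$

Let $X_1^*,\dots,X^*_{k_n}$ be the distinct values among the first $n$ observations. The predictive distribution is

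$$(2)\qquad \alpha_nP^*+(1-\alpha_n)\tilde P_n,\qquad \alpha_n=\frac{V_{n+1,k_n+1}}{V_{n,k_n}},\qquad \tilde P_n=\sum_{i=1}^{k_n}\frac{n_i-\sigma}{n-\sigma k_n}\,\delta_{X_i^*}.$$

We use the usual version of the posterior, namely the one determined by (2) for every sample.

By the representation theorem of Gnedin and Pitman (2006), $V_{n,k}=\int V^x_{n,k}\,\pi(dx)$ for a probability measure $\pi$ and the following weights. If $\sigma=-s<0$, then $x\in\mathbb N$ is the number of species and

$$(3)\qquad V^x_{n,k}=\frac{s^{k-1}\prod_{j=1}^{k-1}(x-j)}{(sx+1)_{n-1}},\qquad \frac{V^x_{n+1,k+1}}{V^x_{n,k}}=\frac{s(x-k)}{sx+n}\qquad(x\ge k),$$

while $V^x_{n,k}=0$ for $x<k$. In this case we always assume that $\pi(x)>0$ for all $x$. The prior then has full weak support if $P^*$ has full support (De Blasi et al., 2012, Proposition 1).

If $\sigma\in[0,1)$, then $x\in(0,\infty)$ and

$$(4)\qquad V^x_{n,k}=\frac{x^{\tau k}J_x(n-\sigma k)}{\Gamma(n-\sigma k)},\qquad J_x(m)=\begin{cases}\displaystyle\int_0^1v^{m-1}(1-v)^{x-1}dv,&\sigma=0,\\[2mm] \displaystyle\int_0^1v^{m-1}\frac{f_\sigma((1-v)t)}{f_\sigma(t)}dv,&\sigma>0.\end{cases}$$

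Here $f_\sigma$ is the stable density with Laplace transform $\zeta\mapsto e^{-\zeta^\sigma}$, and $t$ is defined by $x^\tau=\sigma t^{-\sigma}$. The first case is the Dirichlet process with total mass $x$. The second is the stable Poisson–Kingman process conditioned on total mass $t$ (Pitman, 2003).

The representation theorem also allows two degenerate components, which we omit. The partition into singletons does not give a discrete prior. The one-block component for $\sigma\ge0$ can only decrease $\alpha_n$, and has no effect once $k_n\ge2$.

For every $\sigma$, the posterior of $x$ is $\pi_{n,k}(dx)=V^x_{n,k}\pi(dx)/V_{n,k}$, and

$$(5)\qquad \frac{V_{n+1,k+1}}{V_{n,k}}=\int\frac{V^x_{n+1,k+1}}{V^x_{n,k}}\,\pi_{n,k}(dx).$$

## 3. Consistency in logarithmic density

We first need a version along subsequences of Theorem 1 of De Blasi et al. (2012). Its proof follows their second moment method, also used by James (2008).

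**Proposition 1** *Consider a Gibbs-type prior as in Section 2 and a discrete $P_0$. Almost surely, the total variation distance between (2) and $P_0$ is $\alpha_n+o(1)$, and the following hold along every infinite set of sample sizes:*

*(i) the posterior converges to $\delta_{P_0}$ if and only if $\alpha_n\to0$;*

*(ii) the posterior converges to $\delta_{P^*}$ if $\alpha_n\to1$.*

Thus $\alpha_n$ is asymptotically the error of the Bayes estimate. Write

$$L_N=\sum_{n\le N}\frac{\alpha_n}{n},\qquad c_\sigma=\max\{\sigma,1-\sigma\}.$$

The truncated entropy in (1) enters through the elementary relations

$$(6)\qquad |k_n-\mathbb Ek_n|\le n^{2/3}\ \text{ for large }n,\qquad \sum_{n\le N}\frac{k_n}{n^2}=H_N+O(1)\qquad\text{a.s.}$$

The second is a variant of the expansion of entropy in terms of discovery probabilities (Zhang, 2012). See Gnedin et al. (2007) for background on $k_n$.

**Theorem 1** *Consider a Gibbs-type prior of type $\sigma\in[0,1)$, with nonatomic prior guess and any mixing measure. Let $P_0$ be discrete.*

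*(i) For every $\eta>0$, almost surely $L_N\le(c_\sigma+\eta)H_N+O(1)$.*

*(ii) There is a nonrandom set $S\subset\mathbb N$ of logarithmic density one, depending on the prior and on $P_0$, along which the posterior converges a.s. to $\delta_{P_0}$.*

If $P_0$ has finite entropy, (i) says that $\sum_n\alpha_n/n<\infty$. Otherwise it says that $\limsup L_N/H_N\le c_\sigma$. Both parts of the theorem are sharp.

**Theorem 2** *Let $\sigma\in[0,1)$, and let $P_0$ have masses $p_j\propto j^{-1}\{\log(j+1)\}^{-1-\gamma}$ with $0<\gamma<1$.*

*(i) Some Gibbs-type prior of type $\sigma$ satisfies $L_N/H_N\to c_\sigma$ a.s.*

*(ii) For some Gibbs-type prior of type $\sigma$, the posterior converges a.s. to $\delta_{P^*}$ along a nonrandom set of upper natural density one.*

Since $\pi$ is arbitrary in Theorem 1, its proof needs an approximation of (4) that is uniform over all $x>0$. For $u>0$, let $\rho(u)$ be the solution $r\in(0,1)$ of $r^{1/\tau}=u(1-r)$. It increases from $0$ to $1$. Put

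$$\lambda(u)=-\log(1-\rho(u)),\qquad \varphi(u)=\int_0^1\lambda(u/z)\,dz.$$

For $y>0$ and $0\le q\le y$, define the probability measure

$$\nu_{y,q}(dx)\propto(x/y)^q\,e^{-y\varphi(x/y)}\,\pi(dx).$$

It can be normalized by part (i) below.

**Proposition 2** *Let $\sigma\in[0,1)$, $1\le k\le n$ and $m=n-\sigma k$.*

*(i) For all $u>0$, $\varphi(u)\ge\max\{0,\log u\}$ and $(\tau/c_\sigma)\rho(u)\le u\varphi'(u)\le1$.*

*(ii) For all $x>0$, $\;|V^x_{n+1,k+1}/V^x_{n,k}-\rho(x/m)|\le1/m$.*

*(iii) If $m\ge2$, then $\pi_{n,k}\le n^C\,\nu_{m-\tau,\,\tau(k-1)}$ as measures, where $C$ depends only on $\sigma$.*

The normalizing constant of $\nu_{y,q}$ is a power of an $L^{y-q}(\pi)$ norm. Theorem 1 comes from comparing these norms at two sample sizes. The only property of $\pi$ used is that its $L^w$ norms increase with $w$.

We turn to negative type. Here the relevant feature of $P_0$ is the exponent of convergence

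$$a=\inf\Big\{b>0:\sum_jp_j^b<\infty\Big\}\in[0,1].$$

**Theorem 3** *Let $\sigma<0$, let the prior guess be nonatomic, and let $P_0$ be discrete.*

*(i) For every everywhere positive $\pi$, almost surely $\liminf L_N/\log N\le a$ and $\liminf\alpha_n=0$.*

*(ii) Suppose that $P_0$ has infinitely many atoms. Then for some everywhere positive $\pi$, depending on $P_0$, the posterior converges a.s. to $\delta_{P^*}$ along a nonrandom set of lower logarithmic density $a$ and upper logarithmic density one. For this prior, $\liminf L_N/\log N=a$ a.s.*

For Zipf's law $p_j\propto j^{-z}$, $z>1$, one has $a=1/z$. Infinite entropy implies $a=1$, so Theorem 1(ii) can fail completely for every $\sigma<0$.

Theorems 1 and 3 also show that, at a discrete $P_0$, condition (A) can only hold with $\alpha=0$, whatever the type. The wrong limits found by De Blasi et al. (2012) for continuous data therefore have no discrete counterpart.

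## 4. Illustration

The first two examples prove Theorem 2 and explain the two branches of $c_\sigma$. The value $\sigma$ comes from a small error at every sample size, and $1-\sigma$ from a complete failure at rare sample sizes. The third example proves Theorem 3(ii).

**Example 1** For the two-parameter Poisson–Dirichlet process with $\sigma\in[0,1)$ and $\theta>-\sigma$,

$$\alpha_n=\frac{\theta+\sigma k_n}{\theta+n}=\frac{\sigma k_n}{n}+O(1/n).$$

By (6), $L_N=\sigma H_N+O(1)$ a.s. If $\sigma\ge1/2$, this prior attains the constant $c_\sigma$ at every $P_0$ of infinite entropy. In particular Theorem 2(i) holds for $\sigma\ge1/2$.

**Example 2** Let $\sigma\in[0,1)$ and let $P_0$ be as in Theorem 2. Then $\sum_{j>J}p_j\sim C_\gamma(\log J)^{-\gamma}$ for some $C_\gamma>0$. Taking $J=\lfloor n/\log n\rfloor$, and noting that $\max_{j>n}np_j\to0$, we have

$$(1-o(1))\,n\sum_{j>n}p_j\le\mathbb Ek_n\le J+n\sum_{j>J}p_j.$$

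Hence (6) gives

$$k_n\sim C_\gamma n(\log n)^{-\gamma}\ \text{ a.s.},\qquad H_N\sim\frac{C_\gamma(\log N)^{1-\gamma}}{1-\gamma}.$$

In the spirit of Freedman and Diaconis (1983), we take a countable mixture with unbounded parameters:

$$\pi=\sum_{j\ge1}2^{-j}\delta_{x_j},\qquad \log x_j=\ell_j=e^{\sqrt j}.$$

Put $D_j=\tau C_\gamma\ell_j^{-\gamma}(\ell_j-\ell_{j-1})$. Then $\ell_j\sim\ell_{j-1}$, $D_j\to\infty$ and $D_j=o(\ell_j-\ell_{j-1})$. Fix $\eta\in(0,1/2)$ and let

$$T_j=\{n:\ \eta D_j\le\log(x_j/n)\le(1-\eta)D_j\}.$$

For large $j$, $T_j\subset(x_{j-1},x_j)$. All the following estimates hold a.s., uniformly over $n\in T_j$, as $j\to\infty$.

Set $y=n-\sigma k_n-\tau$ and $q=\tau(k_n-1)$. Then $y\le n$, $y\sim n$ and $q\sim\tau C_\gamma n\ell_j^{-\gamma}$. By Proposition 2(i), $\varphi(u)\le\varphi(1)+\log u$ for $u\ge1$. So the unnormalized mass of $\nu_{y,q}$ at $x_j$ is at least

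$$2^{-j}\exp\{-n[(1-\eta)D_j+O(1)]\}.$$

Since $\varphi\ge0$, the total unnormalized mass below $x_j$ is at most

$$(x_{j-1}/y)^q=\exp\{-(1+o(1))\,nD_j\}.$$

Proposition 2(iii) therefore gives

$$\pi_{n,k_n}\big((0,x_j)\big)\le2^jn^Ce^{-(\eta-o(1))nD_j}\to0.$$

For $x\ge x_j$, Proposition 2(ii) shows that the integrand in (5) is at least $\rho(e^{\eta D_j})-1/(\tau n)$, which tends to $1$. Thus $\alpha_n\to1$ along $\bigcup_jT_j$. The ratio of the endpoints of $T_j$ diverges, so this union has upper natural density one. With Proposition 1, this proves Theorem 2(ii).

Next, $\sum_{n\in T_j}1/n\sim(1-2\eta)D_j$. For $x_J\le N<x_{J+1}$, comparison with an integral gives

$$\sum_{j\le J}D_j\sim\frac{\tau C_\gamma\ell_J^{1-\gamma}}{1-\gamma}\sim\tau H_N.$$

Letting $\eta\downarrow0$ yields $\liminf L_N/H_N\ge1-\sigma$. Together with Theorem 1(i), this proves Theorem 2(i) for $\sigma\le1/2$.

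**Example 3** Let $\sigma=-s<0$ and let $P_0$ have infinitely many atoms, so that $\mathbb Ek_n\to\infty$. We have

$$(7)\qquad \limsup_n\frac{\log\mathbb Ek_n}{\log n}=a.$$

Indeed, $\mathbb Ek_n\le n^b\sum_jp_j^b$ for $0<b\le1$. Conversely, $\#\{j:p_j\ge1/n\}\le2\,\mathbb Ek_n$, so $\mathbb Ek_n=O(n^b)$ implies $\sum_jp_j^{b'}<\infty$ for all $b'>b$.

By (7), we can choose sample sizes $N_j$ such that the integers $y_j=\lfloor\mathbb Ek_{N_j}/2\rfloor$ satisfy

$$y_1\ge2,\qquad y_{j+1}\ge N_j^{\,j+1},\qquad \frac{\log y_j}{\log N_j}\to a.$$

The indicators that different atoms have been observed are negatively correlated, so $\mathrm{Var}\,k_n\le\mathbb Ek_n$. Since $y_j\ge2^j$, Chebyshev's inequality and the Borel–Cantelli lemma give $k_{N_j}>y_j$ for all large $j$, a.s.

Define $w(y_j)=2^{-j}$, and $w(x)=1$ for $x<y_1$. For $y_j<x<y_{j+1}$, take $w(x)>0$ so small that

$$\sum_{y_j<x<y_{j+1}}w(x)V^x_{n,k}\le\frac1j\,w(y_{j+1})V^{y_{j+1}}_{n,k}\qquad\text{for all }1\le k\le n\le y_{j+1}.$$

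For each $j$ these are finitely many constraints with positive right-hand sides. The case $n=k=1$ shows that $w$ is summable. Let $\pi\propto w$.

For large $j$ and $N_j\le n\le y_{j+1}$, the data exclude $x\le y_j$. The posterior probability of $x<y_{j+1}$ is then at most $1/j$. By (3) and (5),

$$1-\alpha_n\le\frac1j+\frac{(1+s)n}{s\,y_{j+1}}.$$

Hence $\alpha_n\to1$ along $T=\mathbb N\cap\bigcup_j[N_j,\,y_{j+1}/j]$.

The sum of $1/n$ over the $j$th block of $T$ is asymptotic to $\log y_{j+1}$, so $T$ has upper logarithmic density one. For $y_j/(j-1)\le N\le y_{j+1}/j$,

$$\sum_{n\in T,\,n\le N}\frac1n\ge(1-o(1))\log y_j+\max\{0,\log(N/N_j)\}\ge(a-o(1))\log N.$$

The lower logarithmic density of $T$ is thus at least $a$. It is at most $\liminf L_N/\log N$, which is at most $a$ by Theorem 3(i). With Proposition 1, this proves Theorem 3(ii).

## Appendix

**Proof of (6).** Changing one observation changes $k_n$ by at most one. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(|k_n-\mathbb Ek_n|>n^{2/3})\le2e^{-2n^{1/3}}$, and the first assertion follows by Borel–Cantelli.

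Put $M(t)=\sum_j\min\{1,tp_j\}$ and $M_0(t)=\sum_j(1-e^{-tp_j})$. Then $M_0(n)\le\mathbb Ek_n\le M(n)$. By dominated convergence $M(t)=o(t)$, so $k_n/n\to0$ a.s. Direct integration gives

$$(8)\qquad \int_1^N\frac{M(t)}{t^2}dt=H_N+\sum_j(p_j-1/N)^+=H_N+O(1).$$

Substituting $z=tp_j$ in each term also gives

$$\int_0^\infty\frac{M(t)-M_0(t)}{t^2}dt=\int_0^\infty\frac{\min\{1,z\}-1+e^{-z}}{z^2}dz<\infty.$$

Both $M$ and $M_0$ are 1-Lipschitz and vanish at $0$. Replacing their integrals against $t^{-2}$ on $[1,N]$ by sums therefore costs $O(1)$. Since $\sum_n n^{-4/3}<\infty$, the second assertion follows. $\square$

**Proof of Proposition 1.** Since $k_n/n\to0$, the mass that $\tilde P_n$ gives to each atom of $P_0$ converges a.s. to its true value. By Scheffé's lemma, $\tilde P_n\to P_0$ in total variation. As $P^*$ and $P_0$ are mutually singular, the first claim follows from (2). If the posterior converges to $\delta_{P_0}$ along a set, its mean (2) converges weakly to $P_0$, which forces $\alpha_n\to0$ along that set.

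For the other implications, let $f:\mathbb X\to[0,1]$ be measurable, $k=k_n$ and $m=n-\sigma k$. Note that $m\to\infty$. Write $\mathbb E_n$ for conditional expectation given the sample in the Bayesian model, so that $\mathbb E_n(\tilde pg)^2=\mathbb E_n[g(X_{n+1})g(X_{n+2})]$ for bounded $g$.

Take $g=f-\tilde P_nf$. The conditional probability that $(X_{n+1},X_{n+2})=(X_i^*,X_l^*)$ is

$$\frac{V_{n+2,k}}{V_{n,k}}(n_i-\sigma)(n_l-\sigma+\mathbf 1_{\{i=l\}}).$$

Summing over $i,l$ shows that $V_{n+2,k}/V_{n,k}\le1/\{m(m+1)\}$. Since $\sum_i(n_i-\sigma)g(X_i^*)=0$, these outcomes contribute at most $1/(m+1)$ to the expectation. By exchangeability, the other outcomes have probability at most $2\alpha_n$. Therefore

$$\mathbb E_n(\tilde pf-\tilde P_nf)^2\le2\alpha_n+\frac1{m+1}.$$

Now take $g=f-P^*f$. Given that $X_{n+1}$ is new and differs from $X_{n+2}$, it has law $P^*$ and is independent of $X_{n+2}$. This event contributes zero, and its complement has probability at most $1-\alpha_n+\tau/(m+\tau)$. Therefore

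$$\mathbb E_n(\tilde pf-P^*f)^2\le1-\alpha_n+\frac{\tau}{m+\tau}.$$

A basic weak neighbourhood involves finitely many functions $f$, so Chebyshev's inequality completes the proof. $\square$

**Proof of Proposition 2.** (i) Write $r=\rho(u)$. Then $\lambda(u)=\log u-\tau^{-1}\log r$, so $\lambda(u)\ge\max\{0,\log u\}$. Differentiation gives

$$(9)\qquad u\lambda'(u)=\frac{\tau r}{1-\sigma r}\in(0,1).$$

Hence $\varphi$ is finite, $\varphi\ge\lambda$, and $u\varphi'(u)\le1$. The substitutions $w=u/z$, $\zeta=\rho(w)$ and $v=r/\zeta$ give in turn

$$u\varphi'(u)=u\int_u^\infty\frac{\lambda'(w)}{w}dw=u\int_r^1\zeta^{-1/\tau}d\zeta=r\cdot\frac1{1-r}\int_r^1v^{\sigma/\tau-1}dv.$$

If $\sigma\le1/2$, the last integrand is at least $1=\tau/c_\sigma$. If $\sigma>1/2$, it is increasing, so its average over $[r,1]$ is at least its average over $[0,1]$, which is $\tau/\sigma=\tau/c_\sigma$.

(ii) We first show that, for all real $m>0$,

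$$(10)\qquad J_x(m)-J_x(m+1)=x^\tau\frac{\Gamma(m)}{\Gamma(m+\tau)}J_x(m+\tau).$$

For $\sigma=0$ this is an identity for the beta function. For $\sigma>0$, let $I^mf(t)=\Gamma(m)^{-1}\int_0^t(t-z)^{m-1}f(z)dz$, so that $J_x(m)=t^{-m}\Gamma(m)I^mf_\sigma(t)/f_\sigma(t)$. Taking Laplace transforms gives the standard identity $zf_\sigma(z)=\sigma I^\tau f_\sigma(z)$. The left side of (10) is thus

$$\frac{t^{-m-1}\Gamma(m)\,I^m[zf_\sigma(z)](t)}{f_\sigma(t)}=\frac{\sigma t^{-m-1}\Gamma(m)\,I^{m+\tau}f_\sigma(t)}{f_\sigma(t)},$$

which equals the right side.

Put $d(m)=1-J_x(m+1)/J_x(m)$. At $m=n-\sigma k$ this equals $V^x_{n+1,k+1}/V^x_{n,k}$. By Hölder's inequality $J_x$ is log-convex, whence

$$d(m+1)\le d(m),\qquad \frac{J_x(m+\tau)}{J_x(m)}\le(1-d(m))^\tau\le\frac{J_x(m+1+\tau)}{J_x(m+1)}.$$

The inequality $\Gamma(z+b)\le z^b\Gamma(z)$ for $z>0$ and $0\le b\le1$ (Wendel, 1948) gives

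$$\frac{\Gamma(m)}{\Gamma(m+\tau)}\le\frac{(m+\tau)^\sigma}{m}\le m^{-\tau}e^{\tau/m},\qquad \frac{\Gamma(m+1)}{\Gamma(m+1+\tau)}\ge(m+1)^{-\tau}\ge m^{-\tau}e^{-\tau/m}.$$

Apply (10) at $m$ for an upper bound and at $m+1$ for a lower bound. The result is

$$e^{-1/m}\,\frac xm\le\frac{d(m)^{1/\tau}}{1-d(m)}\le e^{1/m}\,\frac xm.$$

The middle term is $\rho^{-1}(d(m))$. With $G=-\log J_x$, we have $G(m+1)-G(m)=-\log(1-d(m))$, so (9) yields

$$(11)\qquad |G(m+1)-G(m)-\lambda(x/m)|\le1/m.$$

Since $z\mapsto1-e^{-z}$ is 1-Lipschitz on $[0,\infty)$, (ii) follows.

(iii) The function $G$ is concave, so $G(z+1)-G(z)\le G'(z)\le G(z)-G(z-1)$ for $z\ge1+\tau$. By (9) and (11),

$$|G'(z)-\lambda(x/z)|\le\frac2{z-1}\quad(z\ge1+\tau),\qquad \Big|G(1+\tau)-G(\tau)-\int_\tau^{1+\tau}\lambda(x/z)dz\Big|\le\frac2\tau.$$

Also $0\le\lambda(x/z)-\lambda(x/(z+\tau))\le\log(1+1/z)$, by (9). For $m\ge2$ and $y=m-\tau$ we obtain

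$$G(m)-G(\tau)=\int_0^y\lambda(x/z)dz+O(\log m)=y\varphi(x/y)+O(\log m),$$

with a constant depending only on $\sigma$. Finally, $V^x_{1,1}=1$ means $x^\tau J_x(\tau)=\Gamma(\tau)$. Thus, uniformly in $x$,

$$V^x_{n,k}=\frac{\Gamma(\tau)}{\Gamma(m)}\,x^{\tau(k-1)}\exp\{-y\varphi(x/y)+O(\log n)\}.$$

Since $y-\tau(k-1)=n-k\ge0$, the measure $\nu_{y,\tau(k-1)}$ is defined, and normalizing proves (iii). $\square$

The next lemma is the main step towards Theorem 1.

**Lemma 1** *Let $\sigma\in[0,1)$ and $y_0>0$. Let $q\ge0$ be continuous on $[y_0,\infty)$, with $q(y)/y$ nonincreasing and less than one. Fix $h>0$, put $\beta=\tau he^{-h}/c_\sigma$, and define*

$$R(y)=\frac1{\beta y}\log\int e^{\beta y\rho(x/y)}\,\nu_{y,q(y)}(dx)\in[0,1].$$

*Then, as $Y\to\infty$,*

$$\int_{y_0}^YR(y)\frac{dy}y\le\frac{c_\sigma e^h}{\tau}\int_{y_0}^Y\frac{q(y)}{y-q(y)}\,\frac{dy}y+O(1).$$

**Proof.** Put $w(y)=y-q(y)$ and $\varepsilon(y)=q(y)/w(y)$. The first is increasing and the second is nonincreasing. Define

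$$W_\varepsilon(u)=\varphi(u)+\varepsilon\{\varphi(u)-\log u\},\qquad F(y)=-\frac1{w(y)}\log\int e^{-w(y)W_{\varepsilon(y)}(x/y)}\pi(dx).$$

By Proposition 2(i), $W_\varepsilon$ is nonnegative and nondecreasing in $\varepsilon\ge0$. Hence $F\ge0$. Restricting the integral to a compact interval of positive $\pi$-mass shows that $F$ is locally bounded. The integrand is the unnormalized density of $\nu_{y,q(y)}$, because

$$w(y)W_{\varepsilon(y)}(u)=y\varphi(u)-q(y)\log u.$$

With $r=\rho(u)$, the ratio $\rho(u)/u=(1-r)r^{-\sigma/\tau}$ is decreasing in $u$. Proposition 2(i) therefore gives

$$\varphi(u)-\varphi(e^{-h}u)\ge\frac{\tau h}{c_\sigma}\rho(e^{-h}u)\ge\beta\rho(u).$$

Consequently

$$W_\varepsilon(e^{-h}u)\le W_\varepsilon(u)-(1+\varepsilon)\beta\rho(u)+\varepsilon h.$$

Fix $y$ and write $w=w(y)$ and $\varepsilon=\varepsilon(y)$, so that $w(1+\varepsilon)=y$. In the definition of $F(e^hy)$, replace $w(e^hy)$ by the smaller number $w$. By Lyapunov's inequality for $L^w(\pi)$ norms, the value does not decrease. Nor does it decrease when $\varepsilon(e^hy)$ is replaced by $\varepsilon$. Thus

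$$\begin{aligned}F(e^hy)&\le-\frac1w\log\int e^{-wW_\varepsilon(e^{-h}x/y)}\pi(dx)\\&\le F(y)+\varepsilon h-\frac1w\log\int e^{\beta y\rho(x/y)}\nu_{y,q(y)}(dx)\\&\le F(y)+\varepsilon h-\beta R(y),\end{aligned}$$

where the last step uses $w\le y$. Integrating against $dy/y$ and using $F\ge0$, we get

$$\beta\int_{y_0}^YR(y)\frac{dy}y\le\int_{y_0}^{e^hy_0}F(y)\frac{dy}y+h\int_{y_0}^Y\varepsilon(y)\frac{dy}y.$$

Divide by $\beta$. $\square$

**Proof of Theorem 1.** Let $\kappa(t)=M(t)+t^{2/3}$, with $M$ as in (8). This function is continuous and increasing, and $\kappa(t)/t$ decreases to zero. By (6), almost surely $k_n\le\kappa(n)$ for all large $n$.

Fix $h>0$ and put $q(y)=\tau\kappa(e^hy)$. Choose $y_0\ge1$ such that $y-q(y)\ge e^{-h}y$ for $y\ge y_0$. Lemma 1 and (8) give

$$(12)\qquad \int_{e^hy_0}^{N+1}R(e^{-h}t)\frac{dt}t\le c_\sigma e^{3h}\int_1^{N+1}\frac{\kappa(t)}{t^2}dt+O(1)=c_\sigma e^{3h}H_N+O(1).$$

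Let $n$ be large, with $k=k_n\le\kappa(n)$, and put $m=n-\sigma k$. For $t\in[n,n+1]$ and $y=e^{-h}t$,

$$y\le n-\kappa(n)\le m-\tau,\qquad \tau(k-1)\le q(y).$$

The density of $\nu_{y,q(y)}$ with respect to $\nu_{m-\tau,\tau(k-1)}$ is proportional to

$$x^{q(y)-\tau(k-1)}\exp\int_y^{m-\tau}\lambda(x/z)dz,$$

which is nondecreasing in $x$. So the first measure is stochastically larger than the second. Use (5), Proposition 2(ii) and Jensen's inequality, and then Proposition 2(iii) and this ordering:

$$\alpha_n\le\frac1m+\frac1{\beta y}\log\int e^{\beta y\rho(x/y)}\pi_{n,k}(dx)\le\frac1m+\frac{C\log n}{\beta y}+R(y).$$

Averaging over $t$ shows that, a.s. for all large $n$,

$$\alpha_n\le\bar\alpha_n:=\int_n^{n+1}R(e^{-h}t)dt+\frac{C'\log n}{n},$$

where $C'$ depends only on $\sigma$ and $h$. Set $\bar\alpha_n=1$ for $n<e^hy_0$. The sequence $\bar\alpha_n$ is nonrandom. Since $0\le R\le1$, (12) gives

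$$\sum_{n\le N}\frac{\bar\alpha_n}n\le c_\sigma e^{3h}H_N+O(1).$$

Taking $h$ small proves (i).

For (ii), take $h=1$. By dominated convergence $H_N=o(\log N)$, so the positive numbers

$$e_N=\sup_{N'\ge N}\frac1{\log N'}\sum_{n\le N'}\frac{\bar\alpha_n}n\qquad(N\ge2)$$

decrease to zero. Let $S=\{n\ge2:\bar\alpha_n\le\sqrt{e_n}\}$. Then

$$\sum_{2\le n\le N,\ n\notin S}\frac1n\le\frac1{\sqrt{e_N}}\sum_{n\le N}\frac{\bar\alpha_n}n\le\sqrt{e_N}\,\log N.$$

Thus $S$ has logarithmic density one, and $\alpha_n\to0$ a.s. along $S$. Proposition 1 completes the proof. $\square$

**Proof of Theorem 3(i).** There are infinitely many integers $y\ge4$ such that

$$(13)\qquad \pi(y)\ge y^{-2}\pi([y,\infty)).$$

Otherwise $\pi([y+1,\infty))\ge(1-y^{-2})\pi([y,\infty))$ for all large $y$, and the tails of $\pi$ would not tend to zero.

Fix such a $y$, and put $s=-\sigma$ and $K=e(1+2/s)^2$. For $k\le y<x$ and $n>2y$, (3) gives

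$$\frac{V^x_{n,k}}{V^y_{n,k}}=\prod_{j=1}^{k-1}\frac{x-j}{y-j}\prod_{i=1}^{n-1}\frac{sy+i}{sx+i}\le\binom{x-1}{y-1}\Big(\frac{(s+2)y}{sx}\Big)^{2y}\le\Big(\frac{Ky}x\Big)^y.$$

We kept only the factors with $i\le2y$ in the second product, and used $\binom{x-1}{y-1}\le(ex/y)^y$. By (13),

$$\sum_xx\,\pi_{n,k}(x)\le2Ky+\sum_{x>2Ky}x\Big(\frac{Ky}x\Big)^y\frac{\pi(x)}{\pi(y)}\le2Ky(1+y^22^{-y})\le4Ky.$$

The integrand in (5) is at most $sx/n$. Using $\alpha_n\le1$ for $n\le2y$, we conclude that

$$(14)\qquad \alpha_n\le Cy/n\quad\text{whenever }k_n\le y,$$

where $C$ depends only on $s$.

If $P_0$ has finite support, choose $y$ larger than its number of atoms. Then $\alpha_n=O(1/n)$ and both claims follow. Otherwise $k_n$ a.s. takes every positive integer value. For each $y$ satisfying (13), choose $N$ with $k_N=y$. By (14),

$$\alpha_N\le\frac{Ck_N}N,\qquad L_N\le\sum_{n\le y}\frac1n+\sum_{n>y}\frac{Cy}{n^2}\le\log k_N+1+C.$$

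These bounds hold for infinitely many $N$. The first gives $\liminf\alpha_n=0$. By (7), Markov's inequality along $n=2^i$, the Borel–Cantelli lemma and the monotonicity of $k_n$, we have $\limsup\log k_n/\log n\le a$ a.s. The second bound therefore gives $\liminf L_N/\log N\le a$. $\square$

## References

Barron, A.R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 27–52. Oxford University Press.

De Blasi, P., Lijoi, A., Prünster, I. (2012). On consistency of Gibbs-type priors. In *Proceedings of the 58th World Statistics Congress*. International Statistical Institute.

De Blasi, P., Lijoi, A., Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statistica Sinica* **23**, 1299–1321.

Diaconis, P., Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1–26.

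Franssen, S.E.M.P., van der Vaart, A.W. (2022). Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. *Electron. J. Statist.* **16**, 5779–5811.

Freedman, D., Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11**, 1109–1118.

Gnedin, A., Hansen, B., Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys* **4**, 146–171.

Gnedin, A., Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138**, 5674–5685.

James, L.F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. In *Pushing the Limits of Contemporary Statistics*, 187–199. IMS.

Jang, G.H., Lee, J., Lee, S. (2010). Posterior consistency of species sampling priors. *Statistica Sinica* **20**, 581–593.

Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

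McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*, 1–34. IMS.

Wendel, J.G. (1948). Note on the gamma function. *Amer. Math. Monthly* **55**, 563–564.

Zhang, J., Hu, Y. (2022). Large sample asymptotic analysis for normalized random measures with independent increments. arXiv:2207.03032.

Zhang, Z. (2012). Entropy estimation in Turing's perspective. *Neural Computation* **24**, 1368–1389.

## Abstract

We study Gibbs-type priors with a nonatomic prior guess when the data are i.i.d. from a discrete distribution. For type $\sigma\in[0,1)$ and any mixing measure, the posterior is consistent along a set of sample sizes of logarithmic density one. When the true entropy is infinite, the harmonically weighted sum of the new-species probabilities is asymptotically at most $\max\{\sigma,1-\sigma\}$ times the truncated entropy. Examples show that this constant is optimal for each $\sigma$, and that natural density cannot replace logarithmic density. For $\sigma<0$ and everywhere positive mixing measures, the largest possible lower logarithmic density of failures equals the exponent of convergence of the true masses. In particular, for each discrete distribution of infinite entropy, some prior of negative type has a posterior that converges to the prior guess along a set of logarithmic density one.
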